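# Decentralized Tubes Nearly Match Centralized Robust Control for More Than $n$ Identical Agents with Short Links in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper quantifies what a team of uncertain nonlinear agents loses by using decentralized tube-based control in place of centralized min-max feedback. The agents move in $\mathbb R^n$ with bounded Lipschitz dynamics, compact input sets and separate additive disturbances. They must preserve a connected graph of links of range at most $d$.

For any $N\ge n+1$ identical agents, we prove that every causal controller that robustly preserves the links yields a single nominal plan that preserves them too and stays near one of the controller's trajectories. After a reduction of the disturbance bound, this plan can be tracked in arbitrarily thin tubes without online communication. Both the reduction and the distance are $O(\sqrt{d\log(1/d)})$ as $d\to0$, uniformly in $N$, the graph and the horizon. For state-independent dynamics and horizon $T$, a plan with the same endpoints needs a reduction of only $O((d/T)\log(2+T/d))$.

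The threshold $n+1$ is exact. For every fixed $N$, planar examples show that the square root in the first bound and the logarithm in the second are necessary. For heterogeneous teams, the estimate holds in each direction for all but $n$ agents of each local group. The main tool is a dynamic version of Helly's theorem.

**Keywords:** Tube-based Model Predictive Control (MPC), Min-max Control, Multi-Agent Systems, Connectivity Maintenance, Differential Games, Helly's Theorem.

## 1 Introduction

*Robust MPC* has two main forms. Min-max schemes optimize over feedback policies [2], which gives the best worst-case performance at a high computational cost. Tube-based schemes optimize one nominal trajectory under tightened constraints and use a local feedback to keep the state near it [3, 4, 5]. They are cheaper but conservative, and richer tube parameterizations have been developed to narrow the gap [6].

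In *multi-agent navigation*, tubes have a second advantage: coupled constraints can be checked on the nominal trajectories alone. Sequential schemes for coupled constraints appear in [7, 8]. Nikou and Dimarogonas [1] combine such a scheme with tubes for non-affine nonlinear agents that must preserve their initial links. They assume that the tightened nominal problems are initially feasible, and they name the reduction of communication as future work. Later work treats connectivity constraints in distributed MPC [9, 10] and tube-based safety for formations [11]. For linear networks, [12] shows that exchanging sets of trajectories is a conservative approximation of centralized design, and studies the gap numerically.

These results give sufficient conditions. They leave open whether a task that defeats every tube design could still be solved by a controller that sees all agents and continually replans. For a single agent, such feedback can be faster than any thin tube by a constant factor.

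We show that short links remove this advantage as soon as there are more than $n$ agents of the same kind. A disturbance opposes a single agent in only one direction at a time. It can oppose several linked agents in different directions at once, and the links make each of them bear all of these restrictions. The contributions are as follows:

- **A converse theorem.** For a connected team of at least $n+1$ identical agents, any robust centralized controller can be replaced by independent tubes around one nominal plan. The loss vanishes with the link range and does not depend on the team size (Theorems 1 and 2, Corollary 1). Theorem 1 also covers heterogeneous teams, with at most $n$ exceptions per group and direction.
- **Lower bounds.** The theorem fails for $n$ agents. In the plane, its rate is optimal for state-independent dynamics, and optimal up to the square root of a logarithm for Lipschitz dynamics (Theorem 3).

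Several ingredients are classical. The tightened velocity set is Pontryagin's geometric difference [13], and the tube feedback is the extremal aiming rule of Krasovskii and Subbotin [14]. Lemma 4 adapts Naszódi's selection argument [15] for the quantitative Helly theorem of Bárány, Katchalski and Pach [16]. The volume used in Lemma 5 is the one that defines the universal barrier of [17]. Helly's theorem has also been used to bound the size of pursuit coalitions [18]. To our knowledge, the converse theorem, the dynamic Helly statement behind it (Lemmas 3 and 5) and the lower bounds are new.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the main results, Section 5 the lower bounds and Section 6 the conclusions. The longer proofs are in the appendices.

## 2 Notation and Preliminaries

We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm and $\mathcal B(x,r)$ for the closed ball. The convex hull is denoted by $\operatorname{co}$. The Pontryagin difference is $\mathcal S_1\ominus\mathcal S_2=\{x:x+\mathcal S_2\subseteq\mathcal S_1\}$. Constants in $O_n(\cdot)$ depend only on $n$.

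**Property 1** (Minkowski–Radon; see [19]). If $\mathcal Q\subset\mathbb R^m$ is a convex body with centroid $\bar a$, then $\bar a+(\bar a-a)/m\in\mathcal Q$ for every $a\in\mathcal Q$.

**Property 2** (smoothed minimum). For $H>0$ and $h\in\mathbb R^N$, let
$$\Psi(h)=\min\Big\{p\cdot h+\tfrac H2\|p\|^2:\ p\ge0,\ \textstyle\sum_ip_i=1\Big\},$$
and let $p(h)$ be the unique minimizer. By [20, Theorem 1],
$$\Psi(h')\ge\Psi(h)+p(h)\cdot(h'-h)-\frac{\|h'-h\|^2}{2H}.$$
Clearly $0\le\Psi(h)-\min_jh_j\le H/2$. If $p_i(h)>0$, optimality gives $h_i+Hp_i\le h_j+Hp_j$ for all $j$, and hence $h_i\le\min_jh_j+H$.

## 3 Problem Formulation

### 3.1 System Model

As in [1], the agents $i\in\mathcal V=\{1,\dots,N\}$ have given initial states and dynamics
$$\dot x_i=f_i(x_i,u_i)+w_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathcal U_i,\quad\|w_i\|\le\widetilde w_i.\tag{1}$$
Every measurable $w=(w_1,\dots,w_N)$ satisfying these bounds is *admissible*. Agents are *identical* if they share $f_i$, $\mathcal U_i$ and $\widetilde w_i$.

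**Assumption 1.** The sets $\mathcal U_i$ are nonempty and compact. The functions $f_i$ are continuous and $L$-Lipschitz in $x$, with $L\ge0$. For some $M>0$, we have $\|f_i(x,u)\|+\widetilde w_i\le M$ for all $i$, $x$ and $u$.

No convexity, stabilizability or condition on $\partial f_i/\partial u$ is imposed.

**Definition 1.** A *centralized controller* is a causal map from admissible disturbances to measurable inputs $u_i(t)\in\mathcal U_i$. Causal means that if two disturbances agree almost everywhere on $[0,t]$, then so do the resulting inputs.

Such a controller may use all past states and even the current disturbances. Every well-posed deterministic feedback scheme defines one, including min-max MPC with unlimited communication.

### 3.2 Objectives

The agents are joined by *links* $\{i,j\}$ with ranges $d_{ij}\le d$. In [1], a link is present when one agent initially senses the other. A controller *solves the navigation task with margins* $\varepsilon,\rho>0$ in a workspace $\mathcal D\subseteq\mathbb R^n$ if, for every admissible disturbance:

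1. $x_i(t)\to x_{i,\rm des}$ for all $i$;
2. $\|x_i(t)-x_j(t)\|\le d_{ij}-\varepsilon$ for all links and all $t\ge0$;
3. $\mathcal B(x_i(t),\rho)\subseteq\mathcal D$ for all $i$ and all $t\ge0$.

It *solves the task* if it does so with some positive margins.

### 3.3 Problem Statement

**Problem 1.** Suppose that some centralized controller solves the navigation task. Determine when the task can also be solved by agents that each track a fixed nominal trajectory using only their own state, and how much robustness or speed is lost.

## 4 Main Results

Section 4.1 defines the tightened nominal dynamics, Section 4.2 gives the tube feedback, and Section 4.3 states the converse theorem.

### 4.1 Nominal Dynamics and Constraints

For a unit vector $c$, the speed that agent $i$ can guarantee in direction $c$ is
$$\beta_i(x,c)=\max_{u\in\mathcal U_i}c\cdot f_i(x,u)-\widetilde w_i.$$
This function is continuous, $L$-Lipschitz in $x$, and bounded by $M$ in absolute value.

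**Definition 2.** For $\sigma\in\mathbb R$, a *$\sigma$-plan* is a family of $M$-Lipschitz curves $\bar x_i$ with $\bar x_i(0)=x_i(0)$ such that, for all $i$, almost all $t$ and all unit vectors $c$,
$$c\cdot\dot{\bar x}_i(t)\le\beta_i(\bar x_i(t),c)+\sigma.\tag{2}$$

For $\sigma\le\widetilde w_i$, condition (2) is the tightened inclusion
$$\dot{\bar x}_i\in\operatorname{co}f_i(\bar x_i,\mathcal U_i)\ominus\mathcal B(0,\widetilde w_i-\sigma).$$

**Remark 1.** Thin tubes cannot avoid this tightening. Let $L=0$, and suppose that an agent can be held within distance $r$ of a fixed curve against all disturbances of norm at most $\widetilde w_i-\sigma$. The constant disturbance $-(\widetilde w_i-\sigma)c$ then shows that (2) holds on average over any interval of length $\tau$, up to $2r/\tau$.

For a single agent the tightening is costly. Take $\dot x=u+w$, $\mathcal U=[-2,2]^2$ and $\widetilde w=1$. The agent can guarantee speed $2\sqrt2-1$ along the diagonal, whereas a $0$-plan has speed at most $\sqrt2$.

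### 4.2 Feedback Control Design

Let $z_i=x_i-\bar x_i$. Take sampling times $0=t_0<t_1<\cdots$ tending to infinity, with $t_{k+1}-t_k\le\delta$. On $[t_k,t_{k+1})$, agent $i$ applies a constant input
$$u_i\in\operatorname*{arg\,min}_{u\in\mathcal U_i}\ z_i(t_k)\cdot f_i(\bar x_i(t_k),u).\tag{3}$$
This law uses only the agent's own state and nominal trajectory.

**Lemma 1.** *Let Assumption 1 hold, let $\bar x$ be a $\sigma$-plan, and let $\mu>0$ satisfy $0\le\sigma+\mu\le\widetilde w_i$. Set $\widetilde z=4M^2\delta/\mu+2M\delta$, and take $\delta$ so small that $L(\widetilde z+2M\delta)\le\mu/2$. If $\|w_i\|\le\widetilde w_i-\sigma-\mu$, then (3) ensures $\|z_i(t)\|\le\widetilde z$ for all $t$. If also $t_{k+1}-t_k\to0$, then $z_i(t)\to0$.*

*Proof.* See Appendix A. ∎

### 4.3 The Converse Theorem

We partition $\mathcal V$ into *groups*, each with at least $n+1$ agents. A controller *keeps the groups within* $\Delta>0$ if any two agents of a group stay within distance $\Delta$, for all times and all admissible disturbances.

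**Lemma 2.** *If the link graph is connected and $N\ge n+1$, there is a partition into groups that every link-preserving controller keeps within $\Delta=3nd$.*

*Proof.* Choose a maximal family of disjoint connected sets of $n+1$ vertices. Each component of the remaining graph has at most $n$ vertices and is adjacent to a chosen set. Attach it to one such set. Any two vertices of a resulting group are joined by at most $3n$ links. ∎

For a group $\mathcal G$, let $\beta^*_{\mathcal G}(x,c)$ be the $(n+1)$-th smallest of the numbers $\beta_i(x,c)$, $i\in\mathcal G$, counted with multiplicity. Define
$$\eta=\sup_{\mathcal G,\,x,\,\|c\|=1}\Big(\beta^*_{\mathcal G}(x,c)-\min_{i\in\mathcal G}\beta_i(x,c)\Big).$$
Then $\eta=0$ for identical agents. More generally, $\eta=0$ whenever each type of agent present in a group occurs there at least $n+1$ times.

**Theorem 1.** *There is a constant $C_n$, depending only on $n$, with the following property. Let Assumption 1 hold, and let a centralized controller keep the groups within $\Delta$. Fix $\tau>0$ and set*
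$$\sigma=C_n\frac\Delta\tau\log\Big(2+\frac{M\tau}\Delta\Big)+2L(\Delta+M\tau).\tag{4}$$
*Then some admissible disturbance produces a closed-loop trajectory $x^\star$ whose piecewise linear interpolant $\bar x$ at the times $0,\tau,2\tau,\dots$ has these properties:*

1. *$\|\bar x_i(t)-x_i^\star(t)\|\le M\tau/2$ for all $i$ and $t$. Moreover, $\bar x$ satisfies every time-invariant convex constraint that $x^\star$ satisfies, including the link constraints.*
2. *For each window $(k\tau,(k+1)\tau)$ and each unit vector $c$, inequality (2) holds throughout the window for all but at most $n$ agents of each group.*
3. *$\bar x$ is a $(\sigma+\eta)$-plan.*

*Proof.* See Appendix B. ∎

The theorem does not refer to the task that the controller performs. For navigation it has the following consequence.

**Theorem 2.** *In the setting of Theorem 1, suppose that the centralized controller solves the navigation task with margins $\varepsilon,\rho$. Assume that $\mathcal D$ is convex or that $\rho>M\tau/2$. Use (3) with sampling intervals that are sufficiently small and tend to zero.*

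1. *(Reduced disturbance.) Let $\mu>0$ and $\sigma+\eta+\mu\le\min_i\widetilde w_i$. Tracking $\bar x$ solves the task for the disturbance bounds $\widetilde w_i-\sigma-\eta-\mu$. For any trajectory cost that is $1$-Lipschitz in the metric $\sup_t\max_i\|x_i(t)-x_i'(t)\|$, the worst-case cost exceeds that of the centralized controller by at most $M\tau/2+\widetilde z$.*
2. *(Full disturbance.) Suppose that $\beta_i\ge\nu>0$ everywhere for all $i$, and let $\chi>1+(\sigma+\eta)/\nu$. Tracking $\bar x(t/\chi)$ solves the task for the original bounds $\widetilde w_i$. At each time $\chi k\tau$, agent $i$ is within $\widetilde z$ of $x_i^\star(k\tau)$.*

*Proof.* The plan $\bar x$ converges to the destinations because $x^\star$ does. It has link margin $\varepsilon$ and clearance at least $\rho-M\tau/2$. If $\mathcal D$ is convex, its clearance is at least $\rho$, since $\mathcal D\ominus\mathcal B(0,\rho)$ is convex.

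Choose $\delta$ so that $\widetilde z$ is smaller than this clearance and than $\varepsilon/2$. Lemma 1 then gives the three navigation requirements. Every resulting trajectory lies within $M\tau/2+\widetilde z$ of $x^\star$, which gives the cost bound.

For the second statement, put $\mu=((\chi-1)\nu-\sigma-\eta)/\chi>0$. Since $(\beta_i+\sigma+\eta)/\chi\le\beta_i-\mu$, the slowed curves form a $(-\mu)$-plan. Lemma 1 now applies with the full disturbance bounds, and the same argument concludes. ∎

**Corollary 1.** *Consider $N\ge n+1$ identical agents satisfying Assumption 1, a connected link graph, and a centralized controller that preserves the links for all admissible disturbances. Then Theorem 1 applies with $\eta=0$ and the following losses.*

1. *If $L=0$, the choice $\tau=T$ gives $\bar x(T)=x^\star(T)$ and*
$$\sigma=O_n\Big(\frac dT\log\big(2+\tfrac{MT}d\big)\Big).$$
*In Theorem 2(2), the delay $(\chi-1)T$ can then be taken to be $O_n\big((d/\nu)\log(2+MT/d)\big)$.*
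2. *If $L>0$ and $\Lambda=M/(Ld)\ge2$, a suitable $\tau$ gives, on the infinite horizon,*
$$\sigma=O_n\big(\sqrt{LMd\log\Lambda}\big),\qquad\|\bar x_i-x_i^\star\|\le\sqrt{(Md/L)\log\Lambda}.$$

*Proof.* Insert $\Delta=3nd$ from Lemma 2 into (4). In the second case take $\tau=(d/M)\sqrt{\Lambda\log\Lambda}$. ∎

**Remark 2.** Initial feasibility of a tightened nominal problem is usually only a sufficient condition. For the teams of Corollary 1, joint feasibility with the tightening (2) is also necessary for any controller to succeed, up to the stated losses. Once a plan has been agreed on, no further communication or sensing of neighbors is needed.

This is an existence result. It does not assert that the sequential procedure of [1] finds the plan, or that the linear feedback of [1] can replace (3). The constant $C_n$ in our proof is exponential in $n$ and has not been optimized.

## 5 Sharpness Examples

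In the following examples the agents are identical, start at the origin, and have $\widetilde w=1$.

**Theorem 3.**

1. *(The threshold.) For every $n$ there is a simplex $\mathcal U\subset\mathbb R^n$ for which a centralized controller keeps $n$ agents $\dot x_i=u_i+w_i$ coincident forever, although no $\sigma$-plan exists for $\sigma<1/(2n+2)$.*

*For $n=2$ and every $N$, there is $c_N>0$ such that the following hold with $M=5$.*

2. *(The logarithm.) There are a compact convex set $\mathcal U$ and a $1$-Lipschitz convex function $g$ with the following property for $\dot x_i=u_i+w_i$. For every $d>0$, a centralized controller keeps all pairwise distances at most $d$ and guarantees*
$$g(x_i(T))\ge T+c_Nd\log(T/d)\qquad\text{for all }i\text{ and all }T\ge d/c_N.$$
*Every $\sigma$-plan satisfies $g(\bar x_i(T))\le(1+\sigma)T$.*

3. *(The square root.) Whenever $L,d>0$ and $Ld\le c_N$, there are a system satisfying Assumption 1 and a centralized controller that keeps all pairwise distances at most $d$, with the following property. Every $\sigma$-plan with $\sigma\le c_N\sqrt{Ld}$ falls behind every closed-loop trajectory along the first axis, by a distance that grows at least linearly in time.*

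*Proof.* See Appendix C. ∎

Statements 2 and 3 are the lower bounds for the two cases of Corollary 1. The systems in statements 1 and 2 also satisfy Assumptions 1–3 of [1].

**Remark 3.** The number of exceptions in Theorem 1(2) is optimal as well. In the first example, add agents with large input sets that copy the common velocity. The theorem then applies with arbitrarily small $\Delta$. Yet for $\sigma<1/(2n+2)$, all $n$ original agents violate (2) in a common direction in every window.

## 6 Conclusions and Future Research

For a connected team of more than $n$ identical agents, the advantage of centralized min-max feedback over independent tubes vanishes with the link range, uniformly in the team size. Three agents suffice in the plane and four in space, and fewer do not. For state-independent dynamics, the accumulated loss $\sigma T$ grows at most logarithmically in $T$, and this growth occurs.

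For Lipschitz dynamics, a factor $\sqrt{\log\Lambda}$ remains between the upper and lower bounds. Other open questions are the extension to links that constrain only part of the state, and the distributed computation of the plan.

# Appendices

## A Proof of Lemma 1

Drop the index $i$, write $z_k=z(t_k)$, and note that $\|\dot z\|\le2M$. Suppose that $0<\|z_k\|\le\widetilde z$, and put $c=-z_k/\|z_k\|$. On $[t_k,t_{k+1})$, equations (3) and (2) give
$$c\cdot\dot x\ge\beta(\bar x(t_k),c)+\sigma+\mu-L(\|z_k\|+M\delta),\qquad c\cdot\dot{\bar x}\le\beta(\bar x(t_k),c)+\sigma+LM\delta.$$
Hence $c\cdot\dot z\ge\mu/2$. For $0\le s\le t_{k+1}-t_k$, it follows that
$$\|z(t_k+s)\|^2\le\|z_k\|^2-s\big(\mu\|z_k\|-4M^2s\big).\tag{5}$$

If $\|z_k\|\ge4M^2\delta/\mu$, the error does not exceed $\|z_k\|$ on this interval. Otherwise it is at most $\|z_k\|+2M\delta\le\widetilde z$, which also covers $z_k=0$. Induction from $z_0=0$ proves the tube bound.

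Now suppose that the sampling intervals are eventually at most $\delta'$. As long as $\|z_k\|\ge8M^2\delta'/\mu$, inequality (5) lowers $\|z_k\|^2$ by at least $4M^2\delta'$ per unit time. The error therefore falls below this level, and afterwards stays below $8M^2\delta'/\mu+2M\delta'$. If the intervals tend to zero, $\delta'$ is arbitrary, so $z(t)\to0$. ∎

## B Proof of Theorem 1

We construct the disturbance by a rule for each group and window. Each rule holds the disturbances constant until a continuous function of the trajectory reaches a threshold, and it has finitely many such events per window.

Such rules define an admissible disturbance by induction. Extend the current values to all future times, compute the closed-loop trajectory, and change the values after the first event in any group. By causality, this leaves the trajectory up to the event unchanged.

### B.1 Guards

Fix a group and shift time so that the window is $[0,\tau]$. Choose a reference agent $i_0$ in the group and put $x^0=x_{i_0}(0)$. During the window, the whole group stays within $\Delta+M\tau$ of $x^0$. Set $m=n+1$ and
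$$\hat\beta(c)=\min\{M,\ \beta^*_{\mathcal G}(x^0,c)+L(\Delta+M\tau)\}.$$
Define the following vectors in $\mathbb R^m$:
$$X(t)=(x_{i_0}(t)-x^0,\ Mt),\qquad\ell_c=(-c,\ \hat\beta(c)/M),\qquad\ell_*=(0,1).$$
The set $\mathcal L=\{\ell_c:\|c\|=1\}\cup\{\ell_*\}$ is a compact subset of $[-1,1]^m$. We have $|\ell\cdot\dot X|\le2M$ for all $\ell\in\mathcal L$.

An agent $i$ of the group is *eligible* for $\ell_c$ if $\beta_i(x^0,c)\le\beta^*_{\mathcal G}(x^0,c)$. There are at least $m$ such agents. An eligible agent *guards* $\ell_c$ while it is assigned the disturbance $w_i=-\widetilde w_ic$. During that time $c\cdot\dot x_i\le\hat\beta(c)$, whatever its input. All agents are eligible for $\ell_*$. Guards of $\ell_*$ and unassigned agents receive zero disturbance.

A guard stays within $\Delta$ of the reference agent. Therefore, if one agent guards $\ell$ throughout $[t',t'']$, then
$$\ell\cdot(X(t'')-X(t'))\ge-2\Delta.\tag{6}$$
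We want a lower bound on $\ell\cdot X$ for all $\ell\in\mathcal L$ at once. The difficulty is that there are infinitely many directions, possibly only $m$ guards, and a loss of $2\Delta$ at each reassignment.

### B.2 Enforcing a Finite List

**Lemma 3.** *Let $A=4^{m+1}(m+1)+2$. Given $\ell_1,\dots,\ell_{2m}\in\mathcal L$ and a time $t'$, there is a rule for assigning guards such that*
$$\ell_j\cdot(X(t)-X(t'))\ge-A\Delta\qquad\text{for all }j\text{ and all }t\in[t',\tau].$$

*Proof.* For every set $I$ of $m+1$ indices, fix a linear dependence $\sum_{j\in I}\alpha^I_j\ell_j=0$ with $\max_j|\alpha^I_j|=1$. We claim that there are numbers $R_j\in(0,(A-2)\Delta)$ such that
$$\Big|\sum_{j\in I}\alpha_j^IR_j\Big|>2(m+1)\Delta\qquad\text{for every }I.\tag{7}$$
Choose them independently and uniformly. For a given $I$, condition on all variables except one whose coefficient is $\pm1$. The probability of failure is at most $4(m+1)/(A-2)=4^{-m}$. There are fewer than $4^m$ sets $I$, which proves the claim.

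Put $g_j(t)=R_j+\ell_j\cdot(X(t)-X(t'))$. Each sum $\sum_{j\in I}\alpha_j^Ig_j(t)$ is constant in time. By (7), at any time at most $m$ indices satisfy $|g_j|\le2\Delta$.

The rule starts with no guards. When an unguarded $g_j$ reaches $0$, assign to it a free eligible agent. When a guarded $g_j$ reaches $2\Delta$, release that agent.

By (6), every guarded index has $|g_j|\le2\Delta$, and so does every index that requests a guard. When a request is served, at most $m-1$ agents are therefore busy, and an eligible agent is free. Successive events for one index are at least $\Delta/M$ apart, so there are finitely many. Thus $g_j\ge-2\Delta$ at all times, which gives the bound. ∎

### B.3 Choosing the List

Put $\kappa=1/(m(m+1))$. For a convex body $\mathcal Q$, write $\|y\|_{\mathcal Q}=\max_{a\in\mathcal Q}|a\cdot y|$.

**Lemma 4.** *Let $\mathcal A\subset\mathbb R^m$ be a compact spanning set, and let $\bar a$ be the centroid of $\mathcal Q=\operatorname{co}(\{0\}\cup\mathcal A)$. There are $a_1,\dots,a_{2m}\in\mathcal A$ such that, for all $y\in\mathbb R^m$ and $r\ge0$,*
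$$a_j\cdot y\ge-r\ \text{ for all }j\qquad\Longrightarrow\qquad\bar a\cdot y\ge\kappa\|y\|_{\mathcal Q}-2r.$$

*Proof.* Choose $a_1,\dots,a_m\in\mathcal A$ maximizing $|\det(a_1,\dots,a_m)|$, and let $a'$ be their mean. By Cramer's rule, every point of $\mathcal Q$ has coordinates in $[-1,1]$ in this basis. If $a_j\cdot y\ge-r$ for $j\le m$, then
$$\|y\|_{\mathcal Q}\le\sum_{j\le m}|a_j\cdot y|\le m(a'\cdot y+2r).$$
If $a'=\bar a$, this proves the lemma.

Otherwise, the ray from $a'$ through $\bar a$ leaves $\mathcal Q$ at a boundary point $a''$. By Property 1, $\bar a=\lambda a'+(1-\lambda)a''$ with $1/(m+1)\le\lambda\le1$. By Carathéodory's theorem in a supporting hyperplane, $a''$ is a convex combination of at most $m$ points of $\{0\}\cup\mathcal A$. Add the nonzero ones to the list, and fill it with repetitions. The hypothesis gives $a''\cdot y\ge-r$, so
$$\bar a\cdot y\ge\lambda\big(\|y\|_{\mathcal Q}/m-2r\big)-(1-\lambda)r\ge\kappa\|y\|_{\mathcal Q}-2r.\qquad∎$$

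### B.4 Enforcing All Directions

**Lemma 5** (dynamic Helly lemma). *There is a rule for assigning guards such that*
$$\ell\cdot X(t)\ge-O_n\big(\Delta\log(2+M\tau/\Delta)\big)\qquad\text{for all }\ell\in\mathcal L,\ t\in[0,\tau].$$

*Proof.* Set
$$\zeta=\frac\kappa{4(m+2)},\qquad r_0=\frac{4A\Delta}{\kappa\zeta},\qquad r_k=(1+k\zeta)r_0.$$

*Rounds.* Round $k$ starts at a time $T_k$, with $T_0=0$. We maintain the invariant
$$s_k(\ell):=r_k+\ell\cdot X(T_k)\ge r_0\qquad\text{for all }\ell\in\mathcal L,$$
which holds for $k=0$. Define
$$\mathcal A_k=\{\ell/s_k(\ell):\ell\in\mathcal L\},\qquad\mathcal Q_k=\operatorname{co}(\{0\}\cup\mathcal A_k).$$
Select $2m$ points of $\mathcal A_k$ by Lemma 4. Apply Lemma 3 to the corresponding elements of $\mathcal L$, starting at $T_k$.

The round is complete at the first time $T_{k+1}$ at which $\|X(t)-X(T_k)\|_{\mathcal Q_k}=\zeta$. If the window ends first, we stop. During the round,
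$$r_k+\ell\cdot X(t)\ge(1-\zeta)s_k(\ell)\ge(1-\zeta)r_0.\tag{8}$$
Since $r_{k+1}=r_k+\zeta r_0$, the invariant is preserved. It remains to bound the number of rounds.

*Each complete round reduces the volume.* Let $y=X(T_{k+1})-X(T_k)$. By Lemma 3, the selected points satisfy $a_j\cdot y\ge-A\Delta/r_0=-\kappa\zeta/4$. By Lemma 4, the centroid of $\mathcal Q_k$ satisfies $\bar a\cdot y\ge\kappa\zeta/2$.

Consider the projective map $P(a)=a/(1+a\cdot y)$ on $\mathcal Q_k$. It is injective, maps segments to segments, fixes $0$, and has Jacobian determinant $(1+a\cdot y)^{-m-1}$. It sends $\ell/s_k(\ell)$ to $\ell/(s_k(\ell)+\ell\cdot y)$. Since $s_{k+1}(\ell)\ge s_k(\ell)+\ell\cdot y>0$, we have $\mathcal Q_{k+1}\subseteq P(\mathcal Q_k)$.

Because $(1-\zeta)^{m+3}\ge1/2$, Taylor's formula gives
$$(1+s)^{-m-1}\le1-(m+1)s+(m+1)(m+2)s^2\qquad\text{for }|s|\le\zeta.$$
Averaging over $\mathcal Q_k$ with $s=a\cdot y$ yields
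$$\frac{\operatorname{vol}\mathcal Q_{k+1}}{\operatorname{vol}\mathcal Q_k}\le1-\frac{(m+1)\kappa\zeta}2+(m+1)(m+2)\zeta^2=1-\frac\zeta{4m}.\tag{9}$$

*Counting rounds.* Initially $\operatorname{vol}\mathcal Q_0\le(2/r_0)^m$. For the standard basis $e_1,\dots,e_n$, the vectors $\ell_{e_1},\dots,\ell_{e_n},\ell_*$ have determinant $\pm1$. Also $s_k\le r_k+2M\tau$. Hence
$$\operatorname{vol}\mathcal Q_k\ge\frac1{m!\,(r_k+2M\tau)^m}.$$
If $k$ rounds are completed, these two bounds and (9) imply
$$k\zeta\le4m^2\big[\log(2m)+\log(1+k\zeta)+\log(1+2M\tau/r_0)\big].$$
Now $4m^2\log(1+k\zeta)\le k\zeta/2+O_n(1)$ and $r_0\ge\Delta$. Therefore $1+k\zeta=O_n(\log(2+M\tau/\Delta))$. There are finitely many rounds, and (8) gives $\ell\cdot X(t)\ge-r_k$, which is the required bound. ∎

### B.5 Conclusion of the Proof

Apply Lemma 5 in every group and window, and let $x^\star$ be the resulting trajectory.

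Each configuration $\bar x(t)$ is a convex combination of two configurations of $x^\star$, so convex constraints are preserved. At the fraction $s\in[0,1]$ of a window, $\|\bar x_i-x_i^\star\|\le2s(1-s)M\tau\le M\tau/2$. This proves statement 1.

Over a window, the displacement of any agent differs from that of its reference agent by at most $2\Delta$. Lemma 5 at $t=\tau$ therefore gives, for a suitable $C_n$,
$$c\cdot\dot{\bar x}_i\le\beta^*_{\mathcal G}(x^0,c)+L(\Delta+M\tau)+C_n\frac\Delta\tau\log\Big(2+\frac{M\tau}\Delta\Big).$$
We have $\beta^*_{\mathcal G}(x^0,c)\le\beta_i(x^0,c)$ for all but at most $n$ agents of the group. We have $\beta^*_{\mathcal G}(x^0,c)\le\beta_i(x^0,c)+\eta$ for all of them. Finally, $\beta_i(x^0,c)\le\beta_i(\bar x_i(t),c)+L(\Delta+M\tau)$. Statements 2 and 3 follow. ∎

## C Proof of Theorem 3

### C.1 The Threshold

Let $c_0,\dots,c_n$ be the unit vertices of a regular simplex centered at the origin. Put
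$$\varrho=1-\frac1{2n+2},\qquad\mathcal U=\{u:c_j\cdot u\le\varrho\text{ for all }j\}.$$
A $\sigma$-plan satisfies $c_j\cdot\dot{\bar x}_i\le\varrho-1+\sigma$. Summing over $j$ gives $\sigma\ge1/(2n+2)$.

Given $w_1,\dots,w_n$, put $b_j=\varrho+\min_ic_j\cdot w_i$. Two of the $n+1$ indices have the same minimizing agent, and $\|c_j+c_k\|\le\sqrt2$ for $j\ne k$. Thus
$$\sum_jb_j\ge n+\tfrac12-(n-1)-\sqrt2>0.$$
Let $v$ be the unique vector with $c_j\cdot v=b_j-\frac1{n+1}\sum_kb_k$ for all $j$. Then $u_i=v-w_i$ belongs to $\mathcal U$, and all agents move with velocity $v$. ∎

### C.2 A Planar Maneuver

Write $c(\varphi)=(\cos\varphi,\sin\varphi)$. In the rest of this appendix, constants in $O(\cdot)$ are absolute, and $0<\theta\le\lambda$ with $\lambda$ sufficiently small.

Given an angle $\alpha$, put $e=c(\alpha)$ and $e^\perp=c(\alpha+\pi/2)$. Let $e'$ be a unit vector at angle at most $\theta$ from $e$. The *label* of a disturbance $w\in\mathcal B(0,1)$ is $s=1$ if $e^\perp\cdot w\le0$, and $s=-1$ otherwise. Consider the velocities
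$$v=\big(1+\theta^2(\tfrac12-4\lambda)\big)e+\theta b\,e^\perp+\theta^2a\,e',\qquad|a|,|b|\le\tfrac18.\tag{10}$$
For $|r|\le2$, Taylor expansion gives
$$c(\alpha+r\theta)\cdot v=1+\theta^2\Big[\frac{1-r^2}2-4\lambda+a+br+O(\theta^2)\Big].\tag{11}$$

**Lemma 6.** *If $a+sb\le0$, then $c(\alpha+\psi)\cdot(v-w)\le2$ whenever $(1-2\lambda)\theta\le|\psi|\le\pi$.*

*Proof.* Abbreviate $c=c(\alpha+\psi)$. The vector $v$ has norm at most $1+\theta^2$ and makes an angle at most $\theta/4$ with $e$. If $|\psi|\ge2\theta$, then $c\cdot v\le(1+\theta^2)\cos(7\theta/4)\le1$, which suffices.

Now let $\psi=r\theta$ with $1-2\lambda\le|r|\le2$. If $sr>0$, then
$$\frac{1-r^2}2+a+br\le(1-|r|)\Big(\frac{1+|r|}2-sb\Big)\le\frac94\lambda.$$
By (11), again $c\cdot v\le1$.

If $sr<0$, the definition of the label gives $-c\cdot w\le\cos\psi$. Hence
$$c\cdot(v-w)\le2+\theta^2\big[\tfrac58+\tfrac18|r|-r^2+O(\theta^2)\big]\le2.\qquad∎$$

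The controllers below work in stages. Set
$$H=d/4,\qquad\gamma=2^{-N-3},\qquad\omega=\gamma H/N.$$
A stage has a parameter $\theta$, duration $8\omega/\theta^2$, and a prescribed function $q(t)\in[0,1]$. Agent $i$ has label $s_i(t)$ and moves with velocity (10). All parameters are common to the team except $a=a_i(t)$. Define offsets by $\dot h_i=\theta^2a_i$ and $h_i(0)=0$.

At the start of a stage, compute $p=p(h)$ from Property 2 and the finite set $\mathcal P=\{p\cdot s:s\in\{\pm1\}^N\}$. During the stage choose, with $\operatorname{sign}0=1$,
$$b=\tfrac18\operatorname{sign}(q-p\cdot s),\qquad a_i=\begin{cases}-s_ib,&p_i>0,\\-1/8,&p_i=0.\end{cases}$$
In both cases $a_i+s_ib\le0$, as Lemma 6 requires.

**Lemma 7.** *We have $|h_i-h_j|\le d/2$ at all times. If the time average of $\operatorname{dist}(q(t),\mathcal P)$ is at least $\gamma$ in every stage, then after $K$ stages*
$$h_i+\int\theta^2qb\,dt\ge\frac{K\gamma\omega}2-d\qquad\text{for all }i.$$

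*Proof.* Each offset changes by at most $\omega$ in a stage. If $p_i>0$, Property 2 gives $h_i-h_j\le H+2\omega$ throughout the stage. If $p_i=0$, then $h_i-h_j$ does not increase. By induction, all differences are at most $H+2\omega\le d/2$.

During a stage,
$$p\cdot\dot h+\theta^2qb=\frac{\theta^2}8|q-p\cdot s|,$$
and the integral of this quantity is at least $\gamma\omega$. By Property 2, $\Psi(h)+\int\theta^2qb\,dt$ increases by at least $\gamma\omega-N\omega^2/(2H)=\gamma\omega/2$ per stage. The claim follows from $\Psi(0)\ge0$ and $h_i\ge\Psi(h)-H/2$. ∎

The points within $2\gamma$ of $\mathcal P$ have total measure at most $2^N\cdot4\gamma=1/2$. Consequently,
$$\int_0^1\operatorname{dist}(q,\mathcal P)\,dq\ge\gamma.\tag{12}$$

Finally, fix $\lambda$ as a sufficiently small absolute multiple of $\gamma$. Each error term $O(\lambda\theta^2)$ below then integrates to at most $\gamma\omega/4$ over a stage.

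### C.3 The Logarithm

Consider the Cantor set $\mathcal C=\{\sum_{k\ge1}\xi_k\lambda^k:\xi_k=\pm1\}$, and define
$$g(x)=\max_{\varphi\in\mathcal C}c(\varphi)\cdot x,\qquad\mathcal U=\{u:\|u\|\le4,\ g(u)\le2\}.$$
For $\varphi\in\mathcal C$ we have $\beta(x,c(\varphi))=1$. Every $\sigma$-plan therefore satisfies $g(\bar x_i(T))\le(1+\sigma)T$.

*The controller.* Put $\varphi_0=0$. In stage $k\ge1$, use $\theta=\lambda^k$, $\alpha=\varphi_{k-1}$ and $e'=e$. By (12), we can choose a constant $q\in[0,1]$ with $\operatorname{dist}(q,\mathcal P)\ge\gamma$. At the end of the stage, let $\xi_k$ be the sign of $\int b\,dt$ over that stage, and set $\varphi_k=\varphi_{k-1}+\xi_k\lambda^k$.

*Inputs and links.* Every point of $\mathcal C$ is at distance at least $(1-2\lambda)\lambda^k$ from $\varphi_{k-1}$. Lemma 6 thus gives $u_i=v_i-w_i\in\mathcal U$.

Moreover, $x_i-x_j=\int e\,d(h_i-h_j)$, and $e$ has total variation at most $\sum_k\lambda^k\le1$. Integration by parts and Lemma 7 give $\|x_i-x_j\|\le d$.

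*Progress.* Let $\varphi_\infty=\lim\varphi_k\in\mathcal C$. Since $\varphi_\infty-\varphi_{k-1}=(\xi_k+O(\lambda))\lambda^k$, equation (11) gives in stage $k$
$$c(\varphi_\infty)\cdot\dot x_i=1+\theta^2[a_i+\xi_kb+O(\lambda)].$$
Over this stage, $\int\xi_kb\,dt=|\int b\,dt|\ge\int qb\,dt$. If exactly $K$ stages are complete at time $T$, Lemma 7 yields
$$g(x_i(T))\ge T+K\gamma\omega/4-O(d),$$
where the last term includes the unfinished stage.

The first $K+1$ stages last at most $16\omega\lambda^{-2(K+1)}$. Hence
$$K\ge\frac{\log(T/(16\omega))}{2\log(1/\lambda)}-1.$$
Since $\lambda$, $\gamma$ and $\omega/d$ depend only on $N$, statement 2 follows. ∎

### C.4 The Square Root

Put $\theta=(L\omega)^{1/4}$ and $\tau_0=8\omega/\theta^2$. Since $\theta^4=\gamma Ld/(4N)$, the parameter $\theta$ is as small as needed when $Ld\le c_N$. Define
$$q_0(y)=2\operatorname{dist}(y/\tau_0,\mathbb Z),\qquad\alpha_0(x)=-\theta\,q_0(e_1\cdot x).$$
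Let $R$ be $2\pi$-periodic, with $R(\psi)=\sec(\theta-|\psi|)$ for $|\psi|\le\theta$ and $R(\psi)=1$ for $\theta\le|\psi|\le\pi$. Take
$$\mathcal U=\mathcal B(0,2),\qquad f(x,u)=R(\arg u-\alpha_0(x))\,u,\qquad f(x,0)=0.$$
The Lipschitz constant of $f$ in $x$ is at most $2\cdot2\theta\cdot2\theta/\tau_0=L$. The map $f(x,\cdot)$ is a radial homeomorphism onto a disc with one corner:
$$f(x,\mathcal U)=\{v:c(\alpha_0(x)+\psi)\cdot v\le2\text{ for }\theta\le|\psi|\le\pi\}.\tag{13}$$

*Plans.* We measure progress by the increasing $1$-Lipschitz function
$$S(y)=\int_0^y\frac{\cos\theta}{\cos(\theta q_0(y'))}\,dy'.$$
A $\sigma$-plan satisfies $c(\alpha_0\pm\theta)\cdot\dot{\bar x}_i\le1+\sigma$. The vector $e_1$ is a nonnegative combination of these two normals, with coefficients summing to $\cos\alpha_0/\cos\theta$. Hence
$$S(e_1\cdot\bar x_i(t))\le(1+\sigma)t.\tag{14}$$

*The controller.* All stages use this $\theta$ and $e'=e_1$. In a stage starting at time $t'$, take
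$$q(t)=q_0(e_1\cdot x_1(t')+t-t'),\qquad\alpha(t)=-\theta q(t).$$
The stage lasts one period of $q_0$, so the values $q(t)$ are uniformly distributed on $[0,1]$. By (12), Lemma 7 applies. The distance constraints hold because $x_i-x_j=(h_i-h_j)e_1$.

*Inputs.* Equation (11) with $r=q$ gives $e_1\cdot\dot x_i=1+O(\theta^2)$. Throughout the stage, $e_1\cdot x_i(t)$ is therefore within $O(d)$ of $e_1\cdot x_1(t')+t-t'$. For small enough $c_N$,
$$|q_0(e_1\cdot x_i(t))-q(t)|=O(d/\tau_0)=O(N\theta^2/\gamma)\le\lambda.$$
Thus $|\alpha_0(x_i)-\alpha|\le\lambda\theta$. Lemma 6 and (13) give $v_i-w_i\in f(x_i,\mathcal U)$, so the prescribed velocities are realized by admissible inputs.

*Progress.* We have $S'(e_1\cdot x_i)=1-\theta^2[(1-q^2)/2+O(\lambda)]$. Multiplying by (11) at $r=q$ gives
$$\frac d{dt}S(e_1\cdot x_i)=1+\theta^2[a_i+qb+O(\lambda)].$$
By Lemma 7, the accumulated gain after $K$ stages is at least $K\gamma\omega/4-d$. Each stage has length $\tau_0$, so
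$$S(e_1\cdot x_i(t))\ge\Big(1+\frac{\gamma\theta^2}{32}\Big)t-O(d).$$
Since $\theta^2=\sqrt{\gamma Ld/(4N)}$, comparison with (14) for $\sigma\le\gamma\theta^2/64$ proves statement 3. ∎
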